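# Limits of Greedy Methods With Preselected Orders for Unimodular Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much greedy methods for unimodular quadratic programs (UQPs) can gain by reordering the variables, when the $N\times N$ matrix is positive semidefinite. The *row-swap greedy strategy* of Ragi, Chong, and Mittelmann keeps the best of about $N^2/2$ orders. We show that its worst-case performance ratio is $\Theta(1/N)$. Our main result covers every strategy that keeps the best of $m$ greedy passes, in deterministic or random orders selected independently of the matrix. Any such strategy has worst-case expected ratio $O((\ln(mN)/N)^{1/4})$, even on real matrices. A constant guarantee therefore requires exponentially many preselected orders. We also show that one uniformly random order guarantees an expected ratio of $\Omega(N^{-2/3})$. Thus the loss of random-order greedy is polynomial in $N$, although its exact exponent remains open. Finally, with $2^{o(N)}$ preselected orders, the worst-case ratio over matrices of condition number at most $\kappa$ tends to $1/\kappa$, which every feasible solution attains.

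## I. INTRODUCTION

Radar code design and steering-vector estimation lead to the unimodular quadratic program [1], [2]

$$V_{opt}=\max_{s\in\Omega^N}s^HRs,\qquad \Omega=\{x\in\mathbb C:|x|=1\}.$$

In this study, $N\ge2$, and $R=[r_{ij}]$ is nonzero, Hermitian, and positive semidefinite. We write $J$ for the all-ones matrix and $e_i$ for the standard basis vectors. An *order* is a permutation of the variables. The *ratio* of a method is its expected objective value divided by $V_{opt}$.

Semidefinite relaxation with randomized rounding has ratio at least $\pi/4$ [3]. As a cheaper alternative, the authors of [1] proposed a greedy strategy that fixes one variable at a time. They gave a guarantee of $1-1/e$ under the condition $\mathrm{Tr}(R)\ge\sum_k(4k-2)\sum_{i<k}|r_{ki}|$, which requires a very large diagonal. They also proposed the row-swap greedy strategy, which tries every order within one swap of the natural order, in the hope that one of them comes close to the optimum. We ask whether a longer or better list of orders can give a constant guarantee without the trace condition.

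The closest earlier result that we know of is due to Costello, Shapira, and Tetali [4]. They showed that a random order does not improve the ratio $1/2$ of the greedy algorithm for MAX-CUT, which is a positive semidefinite program over sign vectors. Greedy always attains $1/2$ on MAX-CUT, so those instances cannot show a larger loss. In the other direction, Mathieu and Schudy [5] built approximation schemes for dense MAX-CUT from random-order greedy passes. Karapetyan and Punnen [6] found a sharp inverse-linear ratio for a deterministic greedy method for bipartite 0-1 quadratic programs.

We show that on general positive semidefinite matrices the ratio of random-order greedy tends to zero polynomially fast. The same is true of the best of $\exp(N^{1-\gamma})$ orders, for any fixed $\gamma>0$, provided that they are selected independently of the matrix.

The paper proceeds as follows. Section II treats the row-swap strategy. Section III proves the main result, Theorem III.4. Section IV gives a guarantee for one random order. Section V discusses applications and matrices of bounded condition number, and Section VI concludes.

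## II. ROW-SWAP GREEDY STRATEGY

Given an order $\sigma$, relabel the variables accordingly. At step $k$, the greedy strategy computes the *field*

$$f_k=\sum_{i<k}r_{ki}g_i$$

and sets $g_k=f_k/|f_k|$, or $g_k=1$ if $f_k=0$. The diagonal of $R$ does not affect these choices. The resulting value satisfies

$$V_\sigma=\mathrm{Tr}(R)+2\sum_k|f_k|\ \ge\ \mathrm{Tr}(R)\ \ge\ V_{opt}/N.\tag{1}$$

*Remark.* To keep our examples free of ties, we add the matrix $T=[2^{-i-j}]_{i,j=1}^N$. It is positive semidefinite, and $s^HTs<1$ on $\Omega^N$. A nonempty signed sum of distinct numbers $2^{-i}$, $i\ge1$, is nonzero and has modulus less than 1.

Suppose that $R-T$ has integer off-diagonal entries. Then, in every order, no field after the first vanishes and $g\in\{\pm1\}^N$. Moreover, $g_k$ has the sign of the field computed from $R-T$ whenever that field is nonzero.

**Proposition II.1.** *For each integer $w\ge0$, there is a real positive semidefinite $R$ with $V_\sigma\le(4w+5)V_{opt}/N$ for every order $\sigma$ within $w$ swaps of the natural order. Hence the worst-case ratio of the row-swap greedy strategy lies between $1/N$ and $9/N$.*

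*Proof:* Pair index $2i-1$ with index $2i$. Let $L=2w+2$ and

$$R=J+L\sum_{i\le N/2}(e_{2i-1}-e_{2i})(e_{2i-1}-e_{2i})^\top+T.$$

A prefix of $\sigma$ differs in at most $2w$ indices from the natural prefix of the same length. It therefore contains at most $2w+1$ indices that have no partner in the prefix.

Suppose that each pair completed so far has opposite signs. Then the sum $z$ of the chosen signs satisfies $|z|<L$. The second member of a pair sees the field $z-Lg'$ from $R-T$, where $g'$ is its partner's sign, and so takes the sign $-g'$. By induction, every pair has opposite signs. Thus $V_\sigma\le2LN+1$, while the all-ones vector has value at least $N^2$. The lower bound is (1). ∎

## III. MULTI-ORDER GREEDY STRATEGY

*Definition:* An *$m$-order strategy* draws orders $\sigma_1,\dots,\sigma_m$ from a joint distribution that does not depend on $R$. It runs the greedy strategy in each order and returns the best solution. Fixed lists of orders are a special case.

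The example in Section II needs partners to arrive close together, so it does not extend to such strategies. Instead, we hide a good solution behind random couplings, in the spirit of [4]. The difficulty is that any bias toward the hidden solution reinforces itself.

We use sparse couplings of one large magnitude $L$. While the hidden part of a field stays below $L$, it matters only at the rare steps where the random part is exactly zero. These steps would eventually push it past $L$, so we add smaller groups of variables that cancel their effect. Each group is in turn held in check by later groups.

Let $B$ be an absolute integer constant, large enough for the estimates below. Set

$$\epsilon=B^{-3},\qquad\Lambda=\ln(mN),\qquad\tau=\lceil12\sqrt{N\Lambda}/\epsilon\rceil.$$

Assume for now that $\tau\le N$, and define the integer $q\ge0$ by $B^{2q}\le N/\tau<B^{2q+2}$. For a real matrix $A$, let $\|A\|_\pm$ be the maximum of $\alpha^\top A\beta$ over sign vectors $\alpha,\beta$. We construct a random matrix as follows.

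1. Give each index $i$ an independent *type* $a_i\in\{0,\dots,q\}$. Type $a$ has probability $\mu B^{-a}$, where $\mu\in[1-1/B,1]$ normalizes the distribution.

2. For $0\le a\le q$, let $p_a=3^a(e_a+e_{a+1})$ and $w_a=p_a-p_{a-1}$, with $p_{-1}=0$. Let $G=[w_{a_i}^\top w_{a_j}]_{i,j=1}^N$.

3. Let $\nu_a=B^{-a}/\tau$. Define a symmetric matrix $A_a$ by independent choices for the pairs $i<j$ whose members both have type $a$. The entry is $+1$ or $-1$ with probability $\nu_a/2$ each, and is 0 otherwise. All other entries are 0. Put
$$A=\sum_{a=0}^qL_aA_a,\qquad L_a=21\cdot9^aB^{a+2}\tau.$$

4. Choose a diagonal $D$ with $A+D\succeq0$ and $\mathrm{Tr}(D)\le2\|A\|_\pm$. Set
$$R=G+A+D+T.\tag{2}$$

To see that $D$ exists, note that by semidefinite duality the least possible trace is the maximum of $-\sum_{i,j}A_{ij}\langle v_i,v_j\rangle$ over real unit vectors $v_i$. Grothendieck's inequality, whose real constant is less than 2 [7], bounds this by $2\|A\|_\pm$. This way of handling sparse random matrices follows [8].

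Fix an order. The law of $G+A$ is invariant under relabeling, and the remark in Section II applies in every order. We may therefore label the steps $1,\dots,N$. If step $k$ has type $a$, its field from $R-T$ is

$$w_a^\top x_{k-1}+L_aX_k,\qquad x_k=\sum_{i\le k}g_iw_{a_i},\quad X_k=\sum_{i<k}(A_a)_{ki}g_i.\tag{3}$$

Note that $X_k$ is an integer. We call step $k$ *free* if $X_k=0$. The number of free steps is governed by the function

$$\Phi(t)=\frac1\pi\int_0^\pi\frac{1-e^{-t(1-\cos\theta)}}{1-\cos\theta}\,d\theta,\qquad t\ge0.$$

**Lemma III.1.** *The following statements hold.*

1. *$\Phi$ is increasing and 1-Lipschitz, and $t-t^2/2\le\Phi(t)\le t$.*
2. *$\Phi(t)/\sqrt t$ is nondecreasing, and $0\le\sqrt{2t/\pi}-\Phi(t)\le1$.*
3. *Let a random walk start at 0 and have steps $+1,-1,0$ with probabilities $\nu/2,\nu/2,1-\nu$, where $0<\nu\le1/2$. Its expected number of visits to 0 at times $0,\dots,c-1$ is within 1 of $\Phi(\nu c)/\nu$.*

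*Proof:* See Appendix A.

Rescale time by $t_k=\mu k/\tau$ and $u_k=\sqrt{2t_k/\pi}$. For $0\le a\le q$, put $\phi_a(u)=B^a\Phi(\pi u^2/(2B^{2a}))$, and put $\phi_a=0$ for $a>q$. For $a\le q$, Lemma III.1 gives

$$u-B^a\le\phi_a(u)\le u,\qquad\phi_{a+1}(u)\le\phi_a(u),\tag{4}$$

$$u\min\{uB^{-a},1/2\}\le\phi_a(u)\le2u^2B^{-a}.\tag{5}$$

The upper bounds also hold for $a>q$.

Among the type-$a$ steps $i\le k$, let

- $\tau c_a(k)$ be their number;
- $\tau n_a(k)$ be the number that are free;
- $\tau\xi_a(k)$ be the sum of $\mathrm{sign}(X_i)$, with $\mathrm{sign}(0)=0$;
- $\tau y_a(k)$ be the sum of $g_i$.

All four quantities vanish for $a>q$.

**Lemma III.2.** *With probability at least $1-e^{-\Lambda}$, for all $a\le q$ and $k\le N$,*

$$|c_a(k)-B^{-a}t_k|\le\epsilon,\qquad|n_a(k)-\phi_a(u_k)|\le\epsilon,\qquad|\xi_a(k)|\le\epsilon,\tag{6}$$

$$\|A_a\|_\pm\le15B^{-2a}N^{3/2}\tau^{-1/2}.\tag{7}$$

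*Proof:* Condition on the types. The entries $(A_a)_{ki}$, $i<k$, are symmetric and independent of the first $k-1$ steps. Hence, given those steps, $X_k$ has the law of the walk in Lemma III.1 with $\nu=\nu_a$ at time $\tau c_a(k-1)$. This law depends only on the types. The $X_k$ are therefore conditionally independent and symmetric.

Apply Hoeffding's inequality to $c_a(k)$, and apply it conditionally to $n_a(k)$ and $\xi_a(k)$. Each differs from its respective mean by more than $\epsilon/3$ with probability at most

$$2\exp(-\epsilon^2\tau^2/(18N))\le2e^{-8\Lambda}.$$

The conditional mean of $n_a(k)$ is within $1/\tau\le\epsilon/3$ of $B^a\Phi(B^{-a}c_a(k))$. Since $\Phi$ is 1-Lipschitz and $\phi_a(u_k)=B^a\Phi(B^{-2a}t_k)$, (6) holds unless one of these deviations occurs.

Let $M=2B^{-a}N$. Then $M\ge2\sqrt{N\tau}\ge2\tau$ and $\nu_aM\ge2$. Condition on types that satisfy the first bound in (6), so that at most $M$ indices have type $a$. Put $\theta=(\nu_aM)^{-1/2}\le1$. Because $\cosh x-1\le x^2$ for $|x|\le2$, any fixed sign vectors satisfy

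$$\mathbb E\exp(\theta\,\alpha^\top A_a\beta)\le\exp(2\nu_a\theta^2M^2)=e^{2M}.$$

There are at most $4^M$ relevant pairs of sign vectors. Thus $\|A_a\|_\pm\le5M/\theta$, which implies (7), except with probability $4^Me^{-3M}\le e^{-8\Lambda}$. Here we used $\tau\ge\tau^2/N\ge144\Lambda$.

Since $q+1\le N$ and $\Lambda\ge\ln N$, the total failure probability is at most $7N^2e^{-8\Lambda}\le e^{-\Lambda}$. ∎

We next compute the first term of the field (3). Write $d_a=y_a-y_{a+1}$ for $a\ge0$, and $d_{-1}=0$. Then $x_k=\tau\sum_{a=0}^qd_a(k)p_a$. The only nonzero inner products among the $p_a$ are $p_a^\top p_a=2\cdot9^a$ and $p_a^\top p_{a+1}=3\cdot9^a$. It follows that $w_a^\top x_k=3^{2a-3}\tau F_a(k)$, where

$$F_0=54d_0+81d_1,\qquad F_a=-d_{a-2}+3d_{a-1}+45d_a+81d_{a+1}\quad(a\ge1).\tag{8}$$

In terms of the signed counts,

$$\begin{aligned}F_0&=54y_0+27y_1-81y_2,\\F_1&=3y_0+42y_1+36y_2-81y_3,\\F_a&=-y_{a-2}+4y_{a-1}+42y_a+36y_{a+1}-81y_{a+2}\quad(a\ge2).\end{aligned}\tag{9}$$

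The coefficients in each row sum to zero. So a field stays bounded if neighboring types advance at the same rate and in the same direction. The next lemma shows that the greedy rule brings this about. Each type $a+2$ moves backward for a while, and the resulting permanent lag keeps the field of type $a$ positive.

**Lemma III.3.** *Suppose that (6) holds, and that $g_k=\mathrm{sign}(X_k)$ at every nonfree step $k\le K$. Then $|d_a(K)|\le4B^{a+1}$ for all $a\ge0$.*

*Proof:* We consider only times $k\le K$. Constants in $O(\cdot)$ do not depend on $B$ in this proof. By (3), a free step of type $a$ satisfies $g_kF_a(k-1)\ge0$.

<u>Choice of direction.</u> A free step of type 0 increases $|F_0|$ by $54/\tau$. Bounding the effect of every other step by (9), we obtain

$$\begin{aligned}|F_0(k)|&\ge54n_0-54(c_0-n_0)-27c_1-81c_2\\&\ge54(t_k-t_k^2)-108t_k/B-270\epsilon.\end{aligned}$$

If $2/B\le u_k\le1/2$, then $2\pi B^{-2}\le t_k\le\pi/8$, and so $|F_0(k)|\ge30t_k$. One step changes $F_0$ by at most $81\epsilon<30t_k$. Hence $F_0$ has constant sign in this range. Reversing all the $g_k$ and $X_k$ preserves the conclusion and every property that we use. We may therefore assume that this sign is positive.

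<u>Induction hypothesis.</u> Let $\delta=10^{-3}$. We prove the following by induction on $k$:

$$F_a(k)>0\quad\text{if }0\le a\le q\text{ and }u_k\ge2B^{a-1},\tag{10}$$

$$F_a(k)<0\quad\text{if }2\le a\le q\text{ and }4B^{a-2}\le u_k\le\delta B^{a-1}.\tag{11}$$

Both statements are vacuous at $k=0$. Assume that they hold before time $k$, and write $u=u_k$.

Define the *lag* $\ell_b$ as $2/\tau$ times the number of free type-$b$ steps $i\le k$ with $g_i=-1$. Then $y_b=n_b+\xi_b-\ell_b$ and $0\le\ell_b\le2n_b$. Consequently,

$$|y_b-\phi_b(u)+\ell_b|\le2\epsilon,\qquad|y_b|\le\phi_b(u)+2\epsilon.\tag{12}$$

By (10), at most one negative free step of type $b$ occurs after the last time $k'\le k$ with $u_{k'}<2B^{b-1}$. Hence (5) and (6) give

$$\ell_b\le2\phi_b(u_{k'})+4\epsilon\le\frac8B\min\{u,2B^{b-1}\}+4\epsilon.\tag{13}$$

By (11), every free type-$b$ step $i\le k$ with $4B^{b-2}\le u_{i-1}\le\delta B^{b-1}$ is negative. Thus, if $2\le b\le q$ and $u>\delta B^{b-1}$,

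$$\begin{aligned}\ell_b&\ge2[\phi_b(\delta B^{b-1})-\phi_b(4B^{b-2})-3\epsilon]\\&\ge2[\delta^2B^{b-2}-32B^{b-4}-3\epsilon]\ \ge\ \delta^2B^{b-2}.\end{aligned}\tag{14}$$

<u>Negative fields.</u> In the range of (11), inequalities (4), (12), and (13) give $y_{a-2}\ge u-2B^{a-2}\ge u/2$. For $b\ge a-1$, (5) and (12) give $|y_b|\le2\delta u+2\epsilon\le3\delta u$. By (9),

$$F_a\le-u/2+489\delta u<0.$$

<u>Positive fields.</u> We have already proved (10) for $u\le1/2$, so let $u>1/2$. Substitute (12) into (8). The differences $\phi_b-\phi_{b+1}$ are nonnegative, and $\phi_{a-2}-\phi_{a-1}\le B^{a-1}$ when $2\le a\le q$. Bounding the lags with indices at most $a+1$ by (13), we obtain

$$\begin{aligned}F_0&\ge54(\phi_0-\phi_2)+81\ell_2-O(\min\{u,1\}/B),\\F_a&\ge3(u-\phi_{a+2})-4B^{a-1}+81\ell_{a+2}-O(\min\{u,B^a\}/B)\quad(1\le a\le q).\end{aligned}$$

Suppose first that $u\le B^{a+1}$ or $a+2>q$. Then $\phi_{a+2}\le2u/B$. Also, $\phi_0\ge u/2$, and $4B^{a-1}\le2u$ in the range of (10). Hence $F_a\ge u-O(u/B)>0$.

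Otherwise, (14) applies with $b=a+2$, and $F_a\ge81\delta^2B^a-O(B^{a-1})>0$. This completes the induction.

At time $K$, (4), (12), and (13) now give $|y_a-u_K|\le2B^a$ for $a\le q$. The same bound holds for $a>q$, because $y_a=0$ and $u_K\le\sqrt{N/\tau}<B^{q+1}$. The bound on $d_a$ follows. ∎

**Theorem III.4.** *There is an absolute constant $C$ with the following property. For all $N\ge2$ and $m\ge1$, and every $m$-order strategy, some nonzero real positive semidefinite $R$ satisfies*

$$\mathbb E\max_{j\le m}V_{\sigma_j}\le C\left(\frac{\ln(mN)}N\right)^{1/4}V_{opt}.$$

*In particular, guaranteeing a ratio $\rho$ on all positive semidefinite matrices requires $m\ge N^{-1}\exp((\rho/C)^4N)$.*

*Proof:* If $\tau>N$, the claim is trivial for large $C$. Otherwise, draw $R$ as in (2), fix an order, and assume (6) and (7).

We claim that every nonfree step has $g_k=\mathrm{sign}(X_k)$. If this holds through step $K$, then Lemma III.3 and (8) give

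$$|w_a^\top x_K|\le3^{2a-3}\tau\cdot135\cdot4B^{a+2}=20\cdot9^aB^{a+2}\tau<L_a.$$

By (3), the claim then holds at step $K+1$. Thus Lemma III.3 applies with $K=N$, and

$$g^\top Gg=\|x_N\|^2\le\big(12B\tau(3B)^q\big)^2\le144B^2N^{3/2}\tau^{1/2}.$$

The last step uses $(9B^2)^q\le B^{3q}\le(N/\tau)^{3/2}$. By (7),

$$g^\top(A+D)g\le3\|A\|_\pm\le945B^2N^{3/2}\tau^{1/2}\sum_{a\ge0}(9/B)^a.$$

Since $B$ is a constant, $V_\sigma=O(N^{3/2}\tau^{1/2})$.

By (6), at least $N/2$ indices have type 0. Give them the sign $+1$, and give all other indices a common sign. For one of the two choices of that sign, the value of $G$ is at least $\|(N/2)w_0\|^2=N^2/2$. Since $R\succeq G$,

$$V_\sigma/V_{opt}=O(\sqrt{\tau/N})=O((\Lambda/N)^{1/4}).$$

The orders are independent of $R$, so this bound holds for all $m$ of them except with probability $me^{-\Lambda}=1/N$. The ratio never exceeds 1. Its expectation over both $R$ and the orders is therefore $O((\Lambda/N)^{1/4})$. By averaging, as in Yao's principle [9], some fixed $R$ satisfies the same bound. ∎

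*Remark.* The good solution used above is a sign vector. The theorem therefore also holds for positive semidefinite quadratic maximization over $\{\pm1\}^N$.

## IV. RANDOM-ORDER GREEDY STRATEGY

We now show that one uniformly random order is polynomially better, in the worst case, than all the row swaps together. Write $r_{ij}=v_i^Hv_j$. In this section, $x_k$ denotes the sum of $g_jv_j$ over the first $k$ indices processed. Then

$$\|x_{k+1}\|^2=\|x_k\|^2+2|v_{\sigma(k+1)}^Hx_k|+\|v_{\sigma(k+1)}\|^2.\tag{15}$$

**Lemma IV.1.** *Run the greedy strategy on $n$ vectors in uniformly random order. Let $b_k$ be the conditional mean of $x_{k+1}-x_k$ given the first $k$ steps. Then*

$$\sum_{k=0}^{n-1}(n-k)\,\mathbb E\|b_k\|^2\le\mathbb E\|x_n\|^2.$$

*Proof:* Let $h_k=\mathbb E|v_{\sigma(k+1)}^Hx_k|$ and $Q=\sum_j\|v_j\|^2$. Given the first $k$ steps, let $\tilde v_j$ be the increment that an unused index $j$ would contribute if it came next. For distinct unused indices $i,j$,

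$$|v_j^H(x_k+\tilde v_i)|\ge|v_j^Hx_k|+\mathrm{Re}\,\tilde v_j^H\tilde v_i.$$

Average over $i,j$, and then over the past. Since $\sum_j\tilde v_j=(n-k)b_k$, we obtain

$$(n-k-1)(h_{k+1}-h_k)\ge(n-k)\,\mathbb E\|b_k\|^2-Q/n\qquad(k\le n-2).$$

Sum these inequalities, using $h_0=0$ and $\mathbb E\|b_{n-1}\|^2=Q/n$. The sum in the lemma is then at most $Q+\sum_kh_k$, which is at most $\mathbb E\|x_n\|^2$ by (15). ∎

**Theorem IV.2.** *For every Hermitian positive semidefinite $R$, a uniformly random order satisfies $\mathbb EV_\sigma\ge10^{-6}N^{-2/3}V_{opt}$.*

*Proof:* Normalize $V_{opt}=1$, let $o$ be an optimal solution, and put $\rho=\mathbb EV_\sigma$. By (1), we may assume that $N\ge8$ and $\mathrm{Tr}(R)\le\rho\le1/2$.

Let $l=\lfloor N/4\rfloor$, and let $S$ be the set of the last $N-2l$ indices in the order. Define

$$v=\sum_{j\in S}o_jv_j,\qquad z_k=v^Hx_k,\qquad\Delta_k=z_{k+1}-z_k.$$

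The vector $v$ is the average of two feasible sums, so $\|v\|\le1$. Hence also $\sum_j|v^Hv_j|\le1$.

Let $\mathcal F_k$ record $S$ and the first $k$ steps. Given $S$, Lemma IV.1 applies to the first $2l$ steps. The Cauchy–Schwarz inequality then gives

$$\sum_{k<l}\mathbb E\big|\mathbb E[\Delta_k\mid\mathcal F_k]\big|\le\sqrt\rho.\tag{16}$$

For $k<l$, we have $\mathbb E[|\Delta_k|\mid\mathcal F_k]\le1/l\le8/N$. We also have

$$\mathbb E|\Delta_k|\ge\mathbb E\,\mathrm{Re}\big(v^Ho_{\sigma(k+1)}v_{\sigma(k+1)}\big)=\frac{(N-2l)(1-\mathrm{Tr}(R))}{N(N-1)}\ge\frac1{4N}.$$

The unused indices are exchangeable, so (15) gives $\sum_{k<l}\mathbb E|z_k|\le N\rho/2$. With $\eta=256\rho$, Markov's inequality yields

$$\sum_{k<l}\mathbb E\big[|\Delta_k|\mathbf 1_{|z_k|\le\eta}\big]\ge\frac l{4N}-\frac8N\cdot\frac{N\rho}{2\eta}\ge\frac1{64}.\tag{17}$$

On $\mathbb C=\mathbb R^2$, define $\psi(z)=|z|^2/(4\eta)$ for $|z|\le2\eta$, and $\psi(z)=|z|-\eta$ otherwise. This function is convex, differentiable, and 1-Lipschitz. The remainder

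$$\psi(z+\Delta)-\psi(z)-\nabla\psi(z)\cdot\Delta$$

is always nonnegative. If $|z|\le\eta$, it equals $|\Delta|^2/(4\eta)$ for $|\Delta|\le\eta$, and by convexity it is at least $|\Delta|/4$ for larger $|\Delta|$. In both cases it is at least $\theta|\Delta|-\theta^2\eta$, where $\theta=N^{-1/3}/4$.

Summing over $k<l$ and using (16) and (17), we obtain

$$\sqrt\rho\ge\mathbb E|z_l|\ge\mathbb E\psi(z_l)\ge-\sqrt\rho+\theta/64-l\theta^2\eta.$$

Thus $2\sqrt\rho+4N^{1/3}\rho\ge N^{-1/3}/256$. This is impossible if $\rho<10^{-6}N^{-2/3}$. ∎

## V. APPLICATION EXAMPLES

In the radar problem of [1], [2], the matrix is $R=M^{-1}\odot(pp^H)^*$, where $M$ is the disturbance covariance and $p$ is the temporal steering vector. At zero Doppler shift, $p$ is the all-ones vector, so every positive definite $R$ arises from some covariance. Adding a small multiple of the identity makes our examples positive definite without changing any greedy choice. Theorem III.4 therefore limits the signal-to-noise ratio that these strategies can guarantee when the covariance is unrestricted.

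A natural restriction is that the condition number of $R$ be at most $\kappa$. Every code then has ratio at least $1/\kappa$. Subexponentially many preselected orders do not improve on this asymptotically.

**Proposition V.1.** *Suppose that $N\to\infty$ and $\Lambda=\ln(mN)=o(N)$. Over positive definite matrices of condition number at most $\kappa$, the worst-case ratio of every $m$-order strategy is*

$$\frac1\kappa+O\left(\frac1{\ln(N/\Lambda)}\right),$$

*uniformly in $\kappa\ge1$.*

*Proof:* See Appendix B.

## VI. CONCLUDING REMARKS

On positive semidefinite UQPs, row swapping improves the worst-case ratio of the greedy strategy by at most a constant factor. One random order improves it polynomially, to between $\Omega(N^{-2/3})$ and $O((\ln N/N)^{1/4})$. No subexponential list of preselected orders achieves $1-1/e$, or any other positive constant.

We have not closed the gap between the two exponents. The constant in Theorem III.4 is very large, so the theorem does not conflict with the good performance observed in [1] on small random instances. Our upper bounds do not cover orders computed from the matrix, or greedy passes followed by further optimization.

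## APPENDIX A: PROOF OF LEMMA III.1

We have $\Phi'(t)=\frac1\pi\int_0^\pi e^{-t(1-\cos\theta)}d\theta$. This is at most 1, and it is at least $e^{-t}$ by Jensen's inequality. Part 1 follows.

The substitution $\omega=\tan(\theta/2)$ gives

$$\Phi(t)=\frac1\pi\int_0^\infty\frac{1-\exp(-2t\omega^2/(1+\omega^2))}{\omega^2}\,d\omega.$$

Rescaling $\omega$ gives

$$\frac{\Phi(t)}{\sqrt t}=\frac1\pi\int_0^\infty\frac{1-\exp(-2\omega^2/(1+\omega^2/t))}{\omega^2}\,d\omega,$$

which is nondecreasing in $t$. Next, use $\int_0^\infty(1-e^{-2t\omega^2})\omega^{-2}d\omega=\sqrt{2\pi t}$, and write $y=2t\omega^2/(1+\omega^2)$. Then

$$\sqrt{2t/\pi}-\Phi(t)=\frac1\pi\int_0^\infty\frac{e^{-y}(1-e^{-y\omega^2})}{\omega^2}\,d\omega.$$

The integrand lies between 0 and $\min\{1,\omega^{-2}\}$. This proves Part 2.

For Part 3, put $x=\nu(1-\cos\theta)\in[0,1]$. By Fourier inversion, the expected number of visits is $\frac1\pi\int_0^\pi(1-(1-x)^c)x^{-1}d\theta$. Replacing $(1-x)^c$ by $e^{-cx}$ gives $\Phi(\nu c)/\nu$. The error is at most 1, because

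$$0\le e^{-cx}-(1-x)^c\le e^{-cx}\big(1-(1-x^2)^c\big)\le cx^2e^{-cx}\le x.\qquad∎$$

## APPENDIX B: PROOF OF PROPOSITION V.1

Only the upper bound for $\kappa>1$ needs proof. Let $W$ be symmetric, with zero diagonal and independent standard Gaussian entries above the diagonal. For an absolute constant $C_0$, its operator norm is at most $C_0\sqrt N$ with probability at least $1-4e^{-N}$ [10, Sec. 4.4]. Put $\eta=8/\ln(N/\Lambda)$ and

$$P=\frac JN+\frac{\eta W}{\sqrt N}+C_0\eta I,\qquad R=I+\frac{\kappa-1}{1+2C_0\eta}P.$$

On the norm event, $J/N\preceq P\preceq J/N+2C_0\eta I$. Then $R$ has eigenvalues in $[1,\kappa]$, and the all-ones vector shows that $V_{opt}\ge\kappa N/(1+2C_0\eta)$.

Fix an order, without conditioning on the norm event, and let $z_k=g_1+\dots+g_k$. The field at step $k+1$ is a positive multiple of $z_k+\eta\sqrt{Nk}\,\zeta$, where $\zeta$ is standard Gaussian and independent of the past. Hence the conditional mean of $g_{k+1}$ has modulus at most $|z_k|/(\eta\sqrt{Nk})$. By the maximal form of Azuma's inequality, except with probability $2e^{-2\Lambda}$,

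$$|z_k|\le5\sqrt{N\Lambda}+\sum_{1\le j<k}\frac{|z_j|}{\eta\sqrt{Nj}}\qquad\text{for all }k\le N.$$

The discrete Gronwall inequality gives $|z_N|\le5e^{2/\eta}\sqrt{N\Lambda}$. Thus $z_N^2/N^2\le25\sqrt{\Lambda/N}=O(\eta)$. If the norm event also holds, then $V_\sigma\le N(1+O(\kappa\eta))$, and the ratio is at most $1/\kappa+O(\eta)$.

Now condition on the norm event. The probability that any of the $m$ orders violates this bound is $O(1/N)=O(\eta)$. Averaging over $W$ gives a fixed matrix with the stated ratio. ∎
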